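\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\pf}{\noindent{\bf Proof. }}
\newcommand{\done}{\hfill$\diamondsuit$\bigskip}

\title{\bf Short Proofs of Product Bounds for\\
Ramsey Numbers and Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns two theorems of Xu and Radziszowski. The first improves
the product bound for multicolor Ramsey numbers, given a coloring in which
a set of vertices misses one of the colors. The second says that the
supremum of the Shannon capacity over graphs with a fixed independence
number, at least 2, is not reached by any finite graph power.

\medskip
We give short and independent proofs of both. For the first, projections
dispose of all colors but two, and a single rule on the rows and columns of
a grid assigns these two. For the second, we use the diagonal to add one
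vertex to the square of a coloring.
\end{abstract}

\noindent
{\bf Keywords:} Ramsey numbers, Shannon capacity, graph products\\
{\bf AMS classification subjects:} 05C55, 94A24, 05C76

\section{Introduction and Notation}

We revisit the link between product colorings and zero-error communication
found by Xu and Radziszowski \cite{XR}. Graphs are finite and simple, and
$\alpha(G)$ is the independence number of $G$.

The vertices of the power $G^n$ are the words of length $n$ over $V(G)$.
Two distinct words are adjacent if their letters are equal or adjacent in
every position. When $G$ records which letters a channel may confuse, the
independent sets of $G^n$ are the error-free codes of length $n$. The
{\em Shannon capacity} \cite{Sha} is
$$c(G)=\lim_{n\to\infty}\alpha(G^n)^{1/n}=\sup_n\alpha(G^n)^{1/n}.$$
Throughout, $k\ge3$ is an integer, and $C_k\le\infty$ is the supremum of
$c(G)$ over all graphs with $\alpha(G)=k-1$.

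An {\em $n$-coloring} $A$ gives each edge $\{x,x'\}$ of a complete graph a
color $A(x,x')\in\{1,\dots,n\}$. We call it {\em good} if it has no
monochromatic $K_k$. The Ramsey number $R(k_1,\dots,k_n)$ is the least order
at which every $n$-coloring contains, for some $i$, a $K_{k_i}$ of color $i$.
It is written $R_n(k)$ when all $k_i=k$. We put
$$r_n=R_n(k)-1,\qquad t_n=R(k-1,\underbrace{k,\dots,k}_{n-1})-1,$$
so that $r_n$ is the largest order of a good $n$-coloring.

Our theorems are numbered as their counterparts in \cite{XR}. Section 3
proves the Ramsey bound, Theorem 2, in a slightly more general form.
Section 4 proves the result on Shannon capacity, Theorem 3, for all $k\ge3$
and without using Theorem 2. These proofs rely on no outside results. We
finish with a proof of Theorem 4, whose details were omitted in \cite{XR};
only there do we quote some classical bounds.

\section{Some Prior Results}

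Given two colorings with disjoint sets of colors, we can color the product
of their vertex sets by giving each edge its color in any one coordinate
where its ends differ. Every monochromatic clique then projects injectively
to a monochromatic clique of a factor. Hence
\begin{equation}\label{prod}
r_{n+p}\ge r_nr_p,\qquad t_{n+p}\ge t_nr_p.
\end{equation}
The first inequality is the bound of Abbott and Song (see \cite{XR,XXER}).
Colorings are translated into codes by the following theorem, whose short
proof we recall.

\begin{thm}
{\bf (Erd\H{o}s, McEliece, Taylor \cite{EMT})}
Let $n\ge1$. If $\alpha(G)\le k-1$, then $\alpha(G^n)\le r_n$. Equality
holds for some $G$ with $\alpha(G)=k-1$.
\end{thm}

\pf
Color each pair of words in an independent set of $G^n$ by a position where
their letters are distinct and nonadjacent. This coloring is good.
Conversely, take a good $n$-coloring of order $r_n$, place its $n$ color
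classes on disjoint copies of the vertex set, and let $G$ be the complement
of the resulting graph. Then $\alpha(G)\le k-1$, and the $r_n$ words that
list the $n$ copies of a vertex are independent in $G^n$. Add isolated
vertices, if needed, to make $\alpha(G)=k-1$.
\done

By Theorem 1, (\ref{prod}) and Fekete's lemma,
$C_k=\sup_n r_n^{1/n}=\lim_n R_n(k)^{1/n}$.

Xu and Radziszowski \cite{XR} improved (\ref{prod}) by partly recoloring a
lexicographic product and attaching to it a second one, in which the two
sets of colors exchange roles. They deduced that no finite power reaches
$C_k$. This conclusion also follows from the work of Csonka and Simonyi
\cite[Section 2]{CS} on the Mycielski construction. They turn a code of
size $s$ and length $n$ into one of size $s^s+1$ and length $sn$, by
splitting $\mathbb Z_s^s$ according to the sum of the coordinates.

In 2026, OpenAI \cite{OAI} showed that $R_n(3)$ grows superexponentially;
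see Steiner \cite{St} for an extension to odd cycles. Thus $C_k$ is in fact
infinite, which gives a third and much longer route to the same conclusion.
That bound is asymptotic and does not supply the inequality of Theorem 2.
We make no use of it.

\section{A Ramsey Construction}

We keep the vertex set of \cite{XR}, and also the idea of trading edges
between two colors with the help of a set that misses one of them. The
coloring is different. It rests on the standard splitting of a strong
product into its Cartesian and tensor parts, that is, into the edges that
lie in a row or column and those that do not. Old and new vertices then
obey the same rule, and this rule, together with the two projections,
replaces the seven cases that define the coloring in \cite{XR}.

\begin{thm}
Let $k\ge3$ and $n,p\ge1$. Suppose that a good $n$-coloring of order $s$ has
$m$ vertices among which one of the $n$ colors does not occur. Then
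$$r_{n+p}\ge s\,r_p+m\,t_p.$$
In particular, taking $p=n$ and using $r_n\ge s$,
\begin{equation}\label{xr}
R_{2n}(k)\ge s^2+m\bigl(R(k-1,\underbrace{k,\dots,k}_{n-1})-1\bigr)+1.
\end{equation}
\end{thm}

\pf
Let $A$ be the given coloring, on a set $X$, and let $M\subseteq X$ be $m$
vertices spanning no edge of color 1. Take a good $p$-coloring on a set $Y$
of size $r_p$, and a good $p$-coloring with no $K_{k-1}$ of color 1 on a
disjoint set $W$ of size $t_p$. Join $Y$ to $W$ in color 1. The resulting
coloring $B$ has no $K_k$ in colors $2,\dots,p$. It suffices to cover the
complete graph on
$$(X\times Y)\cup(M\times W)$$
by $n+p$ graphs without $K_k$. A {\em column} fixes the first coordinate,
and a {\em row} fixes the second.

For each color other than 1 of $A$ or of $B$, take the edges that project
to an edge of that color. These $n+p-2$ graphs contain no $K_k$. Every
remaining edge projects, in each coordinate, to a single vertex or to an
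edge of color 1. Put $Q=M\times Y$, and make a remaining edge
\begin{center}
{\em red if it lies in a row or column but not inside $Q$, and blue
otherwise.}
\end{center}

The vertices of a red clique pairwise share a coordinate, so they all lie
in one row or in one column. The clique therefore projects injectively to a
clique of color 1 in $X$ or in $Y$, unless it lies in a column
$\{x\}\times(Y\cup W)$ with $x\in M$. In that case it has at most one vertex
in $Q$ and at most $k-2$ in $\{x\}\times W$. So there is no red $K_k$.

Since $M$ spans no edge of color 1, every remaining edge inside
$M\times(Y\cup W)$ lies in a column. Hence no blue edge lies in a row, and
none joins $Q$ to $M\times W$. A blue clique inside $X\times Y$ thus
projects injectively to a clique of color 1 in $Y$. Any other blue clique
misses $Q$, and so projects injectively to a clique of color 1 in $X$. So
there is no blue $K_k$.
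\done

Inequality (\ref{xr}) is Theorem 2 of \cite{XR}. It is stated there for
$k,n,m,s\ge2$, but for $k=2$ no coloring satisfies the hypothesis. In the
smallest case of our construction, $k=3$, $s=2$ and $n=p=m=1$, the red and
blue graphs are the two pentagons in $K_5$.

\section{Shannon Capacity}

For triangles, Theorem 2 gives the following recurrence in the same way as
in \cite{XR}.

\bigskip\noindent
{\bf Corollary.} {\em If $k=3$ and $n\ge2$, then
$r_{2n}\ge r_n^2+\lceil (r_n-1)/n\rceil\,r_{n-1}$.}

\bigskip
\pf
In a good $n$-coloring of order $r_n$, a vertex has at least
$\lceil (r_n-1)/n\rceil$ neighbors in some color, and they span no edge of
that color. Apply Theorem 2, noting that $t_n=r_{n-1}$.
\done

For the Shannon capacity, a gain of one vertex over (\ref{prod}) is enough.
Theorem 2 with $m=1$ provides it, but there is a shorter way, which needs
neither the set $M$ nor an auxiliary coloring. As in \cite{XR,CS}, we keep
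a color away from a set of vertices and join a new vertex to that set in
that color. Choosing the diagonal as this set lets us work with two
coordinates, where \cite{CS} uses $s$.

\begin{thm}
For all $k\ge3$ and $n\ge1$ we have $r_{2n}>r_n^2$. Consequently,
$\alpha(G^n)^{1/n}<C_k$ for every graph $G$ with $\alpha(G)\le k-1$.
\end{thm}

\pf
Let $A$ be a good $n$-coloring on a set $X$ of size $r_n$. Give the edge
$\{(x,y),(x',y')\}$ of $X\times X$ the color $A(x,x')$ if $y=y'$ or both ends
are on the diagonal, and the color $n+A(y,y')$ otherwise. Join a new vertex
$z$ to $(x,y)$ in color $A(x,y)$ if $x\ne y$, and in color $n+1$ if $x=y$.

A monochromatic clique avoiding $z$ projects injectively to one in $A$. If
a clique through $z$ has color at most $n$, its other vertices are off the
diagonal, so they have the form $(x_1,y),\dots,(x_j,y)$. Then
$y,x_1,\dots,x_j$ is a monochromatic clique of the same size in $A$.
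Finally, $z$ lies in no triangle of color $n+1$, since the diagonal spans no
edge of that color. Hence $r_{2n}>r_n^2$, and Theorem 1 gives
$$\alpha(G^n)^{1/n}\le r_n^{1/n}<r_{2n}^{1/(2n)}\le C_k.$$
\done

This proves Theorems 3 and 4(b) of \cite{XR}. The restriction $k\ge3$ is
necessary, since a complete graph has capacity 1 and reaches it at once.

Theorem 4(a) of \cite{XR} is stated with $R_n(k)$ in place of $R_n(k)-1$,
which asks for a little more. For completeness we derive it from Theorem 2.
We quote three classical facts:
\begin{itemize}
\item $R(k,n+1)\le\binom{k-1+n}{n}$ \cite{ES};
\item adding an isolated vertex to $G$ raises $c(G)$ by at least 1
\cite{Sha};
\item $C_3\ge3.199$ (see \cite{XXER}).
\end{itemize}
The last two are needed only when $n=1$ or $(k,n)=(3,2)$.

\begin{thm}
For all $k\ge3$ and $n\ge1$ we have
$R_n(k)^{1/n}<\lim_{j\to\infty}R_j(k)^{1/j}$.
\end{thm}

\pf
The limit is $C_k$. We have $C_k\ge C_3+k-3>k=R_1(k)$ and
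$C_3^2>6=R_2(3)$, so assume that $n\ge2$ and $(k,n)\ne(3,2)$. Put $a=k-1$
and $s=r_n$. By Theorem 3 and (\ref{prod}),
$$s\ge(a^2+1)a^{n-2}\ge\binom{a+n}{n}\ge\binom{n+2}{2}>2n+1.$$
The second inequality holds for $n=2$, $a\ge3$ and for $n=3$, $a=2$, and it
passes from $n$ to $n+1$ because $(a+n+1)/(n+1)\le a$.

Thus $s\ge R(k,n+1)$, so a good $n$-coloring of order $s$ has $n+1$ vertices
spanning no edge of color 1. A vertex has at most $t_n$ neighbors in each
color, so $t_n\ge(s-1)/n>2$, and the number $b=(n+1)t_n$ exceeds $s+1$.
Theorem 2 with $m=n+1$ and $p=jn$, followed by (\ref{prod}), gives
$$r_{(j+1)n}\ge s\,r_{jn}+b\,r_{(j-1)n}\qquad(j\ge1),$$
where $r_0=1$. By induction $r_{jn}\ge\lambda^{j-1}$, where $\lambda$ is the
positive root of $\lambda(\lambda-s)=b$. Since $b>s+1$, we conclude that
$C_k^{\,n}\ge\lambda>s+1=R_n(k)$.
\done

\begin{thebibliography}{9}

\bibitem{CS}
B. Csonka and G. Simonyi, Shannon capacity, Lov\'asz theta number and the
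Mycielski construction, arXiv:2312.09224.

\bibitem{EMT}
P. Erd\H{o}s, R. J. McEliece and H. Taylor, Ramsey bounds for graph
products, {\em Pacific J. Math.} 37 (1971), 45--46.

\bibitem{ES}
P. Erd\H{o}s and G. Szekeres, A combinatorial problem in geometry,
{\em Compositio Math.} 2 (1935), 463--470.

\bibitem{OAI}
OpenAI, Ten advances in mathematics and theoretical computer science, 2026,
{\tt openai.com/index/ten-advances-in-mathematics}.

\bibitem{Sha}
C. E. Shannon, The zero error capacity of a noisy channel,
{\em IRE Trans. Inform. Theory} 2 (1956), 8--19.

\bibitem{St}
R. Steiner, Multicolor Ramsey numbers of odd cycles are superexponential,
arXiv:2608.02537.

\bibitem{XR}
X. Xu and S. P. Radziszowski, Bounds on Shannon capacity and Ramsey numbers
from product of graphs, arXiv:1201.0304.

\bibitem{XXER}
X. Xu, Z. Xie, G. Exoo and S. P. Radziszowski, Constructive lower bounds on
classical multicolor Ramsey numbers, {\em Electron. J. Combin.} 11 (2004),
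\#R35.

\end{thebibliography}
\end{document}
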